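# The Exact Price of Black Box Probabilistic Numerics for Iterative Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

*Black box probabilistic numerics* (BBPN) fits a Gaussian process to the output of a numerical method and extrapolates to its limit. For iterative methods such as the QR algorithm, its authors use a negative power of the iteration count as the resolution, and learn the order of convergence by maximum likelihood. This paper determines how fast the resulting estimate converges, with all hyperparameters estimated and none constrained. We prove that BBPN converges *more slowly* than the iteration it extrapolates, by a universal amount. (1) A scalar error $\rho^{n}$ becomes $\rho^{cn+o(n)}$, where $c=(4-2\log 2)/\mathrm e=0.9615\ldots$. (2) When several eigenvalues are fitted together, none converges at more than $4/\mathrm e$ times the rate of the slowest. (3) Newton's method drops from order $2$ to order $2^{1/\mathrm e}=1.29\ldots$. We also determine how far discarding early iterates repairs the linear case. The loss of rate ends when $13.13\%$ of them are discarded, and convergence is accelerated if and only if the fraction retained tends to zero.

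## 1 Introduction

Teymur et al. [1] introduced BBPN as a statistical version of Richardson extrapolation [2], following earlier work of Breen and Foley [3]. The output of a numerical method at resolution $h$ is modelled as its limit plus $h^\alpha$ times a stationary *Gaussian process* (GP). This form of prior also appears in [4, 5]. A distinctive application in [1] is to eigenvalue computation. The $w$th iterate is assigned the resolution $h=w^{-p}$, with $p\in\{1/2,1,2\}$, and $\alpha$ is learned by maximum likelihood. The proposal is attractive because a single run supplies the whole dataset.

Existing theory does not cover this application. The guarantee in [1] concerns two data points and a known order. Oates et al. [6] prove higher-order guarantees and analyse a quasi-likelihood estimator of the order (their Section 2.8), and [7] sharpens the guarantees for multivariate resolutions. These results concern errors that follow power laws, observed on a fixed design that is contracted to the origin. An iteration with error $\mathrm e^{-\kappa w}$ has no finite order in $h$, and its dataset grows as it runs. It is classical that extrapolation methods designed for power laws can fail on such sequences [9]. BBPN, however, is free to choose $\alpha$, and a large enough $\alpha$ imitates geometric decay locally. We therefore ask: *which order does the likelihood choose when there is none to find, and what does this choice do to convergence?*

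We answer with exact rates for the default model of [1]. After $n$ steps, the fitted order is the local order of the iteration at step $n/\mathrm e$, and the error of the posterior mean is inherited from step $2n/\mathrm e$. The slowdown occurs because $2<\mathrm e$. Maximum likelihood for GPs with deterministic data has been studied for a scale parameter [10, 11] and for a length-scale [12]. Here four parameters are estimated jointly, and the lower bounds must exclude cancellation among weights that depend on all of the data.

Section 2 explains the mechanism informally. Section 3 states the results, Section 4 applies them to the QR algorithm and Newton's method, and Section 5 discusses their scope. Proofs are in the appendices.

## 2 Turning Gold into Lead

This section is heuristic and is not used in the proofs. Ignore correlations, so that the error at step $w$ is modelled as independent noise with standard deviation $\sigma w^{-a}$, where $a=p\alpha$. Let the true error be $\mathrm e^{-\kappa w}$ for $w=1,\dots,n$.

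The likelihood severely penalises any error much larger than its standard deviation, so the envelope $\sigma w^{-a}$ must lie essentially above the errors. Subject to this, it minimises $\prod_w\sigma w^{-a}$. That amounts to minimising the height of the envelope at the geometric mean $(n!)^{1/n}\approx n/\mathrm e$. On log–log axes the errors form a concave curve and the envelope is a line. The best line is the tangent at $w=n/\mathrm e$, which has $a=\kappa n/\mathrm e$.

The posterior mean averages the iterates with weights proportional to the precisions $w^{2a}$. The weighted error $(w/n)^{2a}\mathrm e^{-\kappa w}$ peaks at $w=2n/\mathrm e$, which is inside the dataset. Its value there is $\exp(-\kappa n(4-2\log2)/\mathrm e)$, exponentially larger than the last error.

For comparison, Aitken's $\Delta^2$ process [8, 9] uses three iterates and accelerates every sequence whose error ratios converge to some $\rho\in(0,1)$.

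## 3 Main Results

### 3.1 Notation and Setup

Let $q_1,q_2,\ldots\in\mathbb R^d$ converge to $q^\ast$, all of whose components $q^\ast(t)$ are non-zero, and put $\varepsilon_w=q_w-q^\ast$. Fix $p>0$ and set $h_w=w^{-p}$. The dataset consists of the iterates with $k\le w\le n$, where $k$ may depend on $n$ and $m:=n-k+1\ge3$. The choice in [1] is to use the whole run.

**Prior:** We use the model of [1], with its default Matérn(1/2) kernel and *a priori* independent components:

$$Q(h,t)=Z_t+\sigma h^\alpha X_t(h),\qquad Z_t\sim\mathcal N(0,\tau^2),\qquad X_t\sim\mathcal{GP}\big(0,\mathrm e^{-|h-h'|/\ell}\big). \tag{1}$$

All $Z_t$ and $X_t$ are independent. Our $\tau^2$ and $\sigma^2$ correspond to $\sigma^2\rho_G$ and $\sigma^2\rho_E$ in [1].

**Model parameters:** The parameter $\theta=(\tau,\sigma,\ell,\alpha)$ ranges over $(0,\infty)^4$. A maximiser of the likelihood need not exist [12], so we let $\theta_n$ be any value whose log-likelihood is within $1$ of the supremum. The supremum can be infinite, as when three scalar data lie exactly on a power law. In that case the results hold for any $\theta_n$ of sufficiently large likelihood whose $(\tau,\sigma)$ is optimal, to within $1$, for its $(\ell,\alpha)$.

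**Output:** We write $\alpha_n$ for the fitted order, and $\mu_n(t)$ and $s_n$ for the posterior mean and standard deviation of $Q(0,t)$. The latter does not depend on $t$. A sequence $x_n$ *has rate* $\kappa'$ if $|x_n|=\exp(-\kappa' n+o(n))$.

### 3.2 Linear Convergence

**Definition 1.** The iteration *converges linearly* if $\varepsilon_{w+1}(t)/\varepsilon_w(t)\to\mathrm e^{-\kappa_t}\in(0,1)$ for each $t$. We then write $\kappa=\min_t\kappa_t$ and $\rho=\mathrm e^{-\kappa}$.

No asymptotic expansion of the error is assumed.

**Theorem 2.** *Let the iteration converge linearly and let $k=1$. Then:*

1. *$\alpha_n\sim\kappa n/(p\,\mathrm e)$.*
2. *$s_n$ has rate $2\kappa/\mathrm e$.*
3. *If $\kappa_t\ne2\kappa$, then $\mu_n(t)-q^\ast(t)$ has rate*
$$\tilde\kappa_t=\frac{2\kappa}{\mathrm e}\Big(2+\min\Big\{0,\ \log\frac{\kappa_t}{2\kappa}\Big\}\Big)<\kappa_t .$$
*If $\kappa_t=2\kappa$, the error is at most $\exp(-4\kappa n/\mathrm e+o(n))$.*

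*In particular, for $d=1$ the error has rate $\kappa(4-2\log2)/\mathrm e$, whatever the value of $p$.*

The standardised error $|\mu_n(t)-q^\ast(t)|/s_n$, which underlies the *surprise* metric of [1], therefore vanishes exponentially. Credible intervals eventually contain the truth, but are exponentially too wide.

The first two conclusions are not specific to the default kernel.

**Proposition 3.** *Parts 1 and 2 of Theorem 2 hold for any family of correlation functions for $X_t$ whose correlation matrices at $h_1,\dots,h_n$ have smallest eigenvalue at least $\mathrm e^{-o(n)}$, uniformly over the family.*

For a Matérn kernel of any fixed smoothness, with $\ell$ bounded above, this eigenvalue is bounded below by a constant times a power of the minimal spacing [14, Theorem 12.3]. The proposition therefore applies to such kernels.

### 3.3 Discarding Early Iterates

The early iterates pull the geometric mean away from $n$, which suggests dropping them. If $k/n\to\beta$, the geometric mean of the retained indices is asymptotic to $gn$, where

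$$g=g(\beta)=\mathrm e^{-1}\beta^{-\beta/(1-\beta)},\qquad g(0)=1/\mathrm e,\quad g(1)=1 .$$

This function is strictly increasing. Let $\beta^\ast\approx0.1313$ solve $g(\beta^\ast)=1/2$. Define $H(x)=x(1-\log x)$ for $0<x\le1$, and $H(x)=1$ for $x\ge1$.

**Theorem 4.** *Let $d=1$, let the iteration converge linearly, and let $k/n\to\beta\in[0,1]$. Then $\alpha_n\sim\kappa gn/p$ and, with $r=\rho^{\,g}$,*

$$\frac{\mu_n-q^\ast}{q_n-q^\ast}\ \longrightarrow\ \begin{cases}-\infty,&\beta\le\beta^\ast,\\[4pt] -\dfrac{(1+r)(r-\rho)}{\rho-r^2},&\beta>\beta^\ast .\end{cases}$$

*If $\beta<1$, then $\mu_n-q^\ast$ has rate $\kappa H(2g)$ and $s_n$ has rate $\kappa H(g)$.*

Thus there is a loss of rate exactly when $\beta<\beta^\ast$. For $\beta^\ast<\beta<1$, BBPN overshoots the limit by a constant multiple of the last error. For example, with $\rho=1/2$ and half of the iterates discarded, the limiting ratio is about $-1.15$. The ratio vanishes only at $\beta=1$. Passing to subsequences gives a complete characterisation.

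**Corollary 5.** *For a linearly convergent scalar iteration, $\mu_n-q^\ast=o(q_n-q^\ast)$ if and only if $m/n\to0$.*

### 3.4 Superlinear Convergence

**Theorem 6.** *Let $d=1$ and $k=1$. Suppose that $\varepsilon_w$ is eventually non-zero and of one sign, and that $\log|\varepsilon_{w+1}|/\log|\varepsilon_w|\to\gamma>1$. Then*

$$\alpha_n^{1/n}\to\gamma^{1/\mathrm e}\qquad\text{and}\qquad\big(-\log|\mu_n-q^\ast|\big)^{1/n}\to\gamma^{1/\mathrm e}.$$

For the iteration itself, $(-\log|\varepsilon_n|)^{1/n}\to\gamma$. After $n$ steps, the posterior mean is therefore only as accurate as iterate number $n/\mathrm e+o(n)$.

## 4 Applications

### 4.1 Eigenvalue Problems

Let $q_w$ be the diagonal of the $w$th unshifted QR iterate of a matrix $A$. The following is a form of the classical convergence theory [15]. Appendix D gives a proof, since we need exact ratios.

**Proposition 7.** *Let $A$ be a $d\times d$ symmetric positive definite tridiagonal matrix, $d\ge2$, with non-zero off-diagonal entries and eigenvalues $\lambda_1>\dots>\lambda_d$. Put $\chi_t=(\lambda_{t+1}/\lambda_t)^2$ for $1\le t<d$, and $\chi_0=\chi_d=0$. If $\chi_{t-1}\ne\chi_t$ for every $t$, then the iteration converges linearly with $\mathrm e^{-\kappa_t}=\max\{\chi_{t-1},\chi_t\}$.*

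For example, take the $5\times5$ block $\mathrm{tridiag}(-1,4,-1)$ from which the first test matrix of [1] is built. Its eigenvalues are $4+\sqrt3,\,5,\,4,\,3,\,4-\sqrt3$, and Theorem 2 gives the following rates.

| Eigenvalue | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| QR error | 0.273 | 0.273 | 0.446 | 0.559 | 0.559 |
| BBPN error | 0.263 | 0.263 | 0.361 | 0.402 | 0.402 |
| BBPN standard deviation | 0.201 | 0.201 | 0.201 | 0.201 | 0.201 |

The ratio $\tilde\kappa_t/\kappa_t$ can be arbitrarily small. In the QR algorithm, a close pair of eigenvalues slows only that pair. Under BBPN it makes $\kappa$ small, and so slows every eigenvalue.

### 4.2 Nonlinear Equations

Let Newton's method converge, without terminating, to a simple root $q^\ast\neq0$ of $f\in C^2$, with $f''(q^\ast)\ne0$. Then $\varepsilon_{w+1}/\varepsilon_w^2\to f''(q^\ast)/(2f'(q^\ast))$, so Theorem 6 applies with $\gamma=2$. The number of correct digits in the posterior mean grows like $(1.29\ldots)^{n+o(n)}$, compared with $2^{n+o(n)}$ for the last iterate.

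## 5 Discussion

The likelihood gives every iterate equal influence on the fitted order, whereas extrapolation needs the order at the end of the run. For fast iterations these differ enough to make extrapolation harmful. For linear convergence, Corollary 5 supplies a remedy within the same model: fit each component separately, on a window of length $o(n)$. BBPN then shares Aitken's guarantee of acceleration for every error ratio in $(0,1)$.

The results are asymptotic and assume exact arithmetic. They do not describe the runs of 5 and 15 iterations reported in [1]. We have not determined the error rate for smoother kernels, for errors of alternating sign, or at the tie $\kappa_t=2\kappa$. Calibration on short windows is also left open.

---

# Supplementary Material

Throughout, $n$ is large. The positive constants $c,C$ may depend on the sequence $(q_w)$, on $p$ and on auxiliary fixed numbers, but not on $n$ or $\theta$. We write $x\asymp y$ for $cy\le x\le Cy$, and $|\cdot|$ is the Euclidean norm. Sums run over $k\le w\le n$ unless stated otherwise.

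## A Gaussian Process Calculations

### A.1 Likelihood and Posterior

Put $a=p\alpha$, $R_{ww'}=\exp(-|h_w-h_{w'}|/\ell)$ and $K_{ww'}=(ww')^{-a}R_{ww'}$. For $k<w\le n$ define

$$\Delta_w=h_{w-1}-h_w,\qquad\psi_w=\mathrm e^{-\Delta_w/\ell},\qquad r_w=\psi_w(1-1/w)^a,\qquad\omega_w=\frac{w^{2a}}{1-\psi_w^2}.$$

Set $\psi_k=r_k=0$ and $\omega_k=k^{2a}$. Then $\psi_w$, $r_w$ and $\omega_w$ all increase with $w$. The standard Markov factorisation of the Matérn(1/2) process (see, e.g., [13]) gives $\det R=\prod_w(1-\psi_w^2)$ and

$$x^\top K^{-1}y=\sum_w\omega_w(x_w-r_wx_{w-1})(y_w-r_wy_{w-1}).$$

Let $P=\mathbf 1^\top K^{-1}\mathbf 1$. Let $S$ be the minimum over $x\in\mathbb R^d$ of $\sum_t(\varepsilon(t)-x_t\mathbf 1)^\top K^{-1}(\varepsilon(t)-x_t\mathbf 1)$, and let $b$ be the minimiser. Explicitly,

$$P=\sum_w\omega_w(1-r_w)^2,\qquad b=\frac1P\sum_w\omega_w(1-r_w)(\varepsilon_w-r_w\varepsilon_{w-1}),\qquad S=\sum_w\omega_w|\xi_w|^2, \tag{2}$$

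where $\xi_w=\varepsilon_w-r_w\varepsilon_{w-1}-(1-r_w)b$. In all our settings $\varepsilon_n\ne\varepsilon_{n-1}$, so $S>0$.

Write $\hat q=q^\ast+b$, $v=\sigma^2/P$ and $z=d(m-1)\sigma^2/S$. Each component of the data has covariance $\sigma^2K+\tau^2\mathbf 1\mathbf 1^\top$. By the rank-one update formulae, $-2/d$ times the log-likelihood equals, up to a term independent of $\theta$,

$$\Lambda=(m-1)\Big(\log S+\log z+\frac1z\Big)+\log\det K+2a\log n+U, \tag{3}$$

$$U=\log(Pn^{-2a})+\log(\tau^2+v)+\frac{|\hat q|^2}{d(\tau^2+v)} .$$

The posterior satisfies

$$\mu_n-q^\ast=b-\frac{v}{\tau^2+v}\,\hat q,\qquad s_n^2=\frac{\tau^2v}{\tau^2+v}. \tag{4}$$

### A.2 Bounds Uniform in the Parameters

Since $x^\top K^{-1}x\ge x_n^2/K_{nn}$,

$$P\ge n^{2a},\qquad S\ge n^{2a}|\varepsilon_n-b|^2. \tag{5}$$

Let $\eta=1-\psi_n^2$. Concavity of $1-\mathrm e^{-x}$ gives $\eta\le1-\psi_w^2\le\eta\Delta_w/\Delta_n$ for $w>k$. Also $pw^{-p-1}\le\Delta_w\le p(w-1)^{-p-1}$. Hence

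$$\Big(\frac{w-1}n\Big)^{p+1}w^{2a}\le\eta\,\omega_w\le w^{2a}\qquad(k<w\le n), \tag{6}$$

and the upper bound also holds for $w=k$. Taking $x=0$ in the definition of $S$, and writing $Y_w=w^a\varepsilon_w$, gives

$$S\le\sum_w\frac{|Y_w-\psi_wY_{w-1}|^2}{1-\psi_w^2}\le\frac4\eta\sum_w|Y_w|^2. \tag{7}$$

For $k<w<n$ let $\pi_w=(1-r_w)/(1-r_{w+1})$. The following identity eliminates $b$:

$$\xi_w-\pi_w\xi_{w+1}=(\varepsilon_w-r_w\varepsilon_{w-1})-\pi_w(\varepsilon_{w+1}-r_{w+1}\varepsilon_w). \tag{8}$$

We have $-\log r_w=\int_0^1\{p\ell^{-1}(w-u)^{-p-1}+a(w-u)^{-1}\}\,\mathrm du$. By concavity again,

$$1\le\pi_w\le\frac{\log r_w}{\log r_{w+1}}\le\Big(\frac w{w-1}\Big)^{p+1},\qquad0\le r_{w+1}-r_w\le\pi_w-1. \tag{9}$$

Finally, let $G$ be the geometric mean of $k,\dots,n-1$, so that $(n-1)/\mathrm e\le G<n-1$. Define the normalised residual

$$N=\eta\,S\,G^{-2a}.$$

By (6), $0\le\sum_{w>k}\log((1-\psi_w^2)/\eta)\le(p+1)(m-1)\log(n/G)\le Cm$. So (3) becomes, uniformly in $\theta$,

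$$\Lambda=(m-1)\Big(\log N+\log z+\frac1z\Big)+U+O(m). \tag{10}$$

### A.3 Two Consequences of Maximum Likelihood

**Lemma 8.** *Let $(a^\circ,\ell^\circ)$ be any sequence of parameter values, and mark the associated quantities by $\circ$. If $S^\circ n^{-2a^\circ}=O(1)$, then the fitted parameters satisfy $N\le CN^\circ(\eta^\circ)^{-1/2}$.*

*Proof.* We first show that $\Lambda\ge(m-1)\log N-Cm$ for every $\theta$.

If $|\hat q|\ge|q^\ast|/2$, then (5) gives $U\ge1+\log(|\hat q|^2/d)\ge-C$. The claim follows from (10) and $\log z+1/z\ge1$.

Otherwise $|b|>|q^\ast|/2$, so $S\ge cn^{2a}$ by (5). Then

$$U\ge\log(Pvn^{-2a})=\log(\sigma^2n^{-2a})\ge\log z-\log m-C.$$

The claim follows because $m\log z+(m-1)/z\ge m(\log z+1/(2z))>0$.

Now evaluate $\Lambda$ at $(a^\circ,\ell^\circ)$ with $z=\tau=1$. By (5) and the hypothesis, $v$ and $\hat q$ are bounded. By (6), $Pn^{-2a^\circ}\le m/\eta^\circ$. Thus

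$$U^\circ\le C+\log(m/\eta^\circ), \tag{11}$$

and $\Lambda^\circ\le(m-1)\log N^\circ-\log\eta^\circ+Cm$. Compare the two bounds and divide by $m-1\ge2$. ∎

**Lemma 9.** *Suppose that the fitted parameters satisfy $a\ge cn$ and $N\to0$. Then $\eta P\asymp n^{2a}$ and, for every $t$,*

$$s_n^2\asymp|\mu_n(t)-q^\ast(t)-b(t)|\asymp v\asymp\frac S{mP}\asymp\frac Nm\Big(\frac Gn\Big)^{2a}.$$

*Proof.* We have $r_w\le\mathrm e^{-a/n}\le1-c$ and $\sum_w w^{2a}\le Cn^{2a}$. So (2) and (6) give $\eta P\asymp n^{2a}$, whence $S/P\asymp N(G/n)^{2a}\to0$. Also $|\xi_n|^2\le S/\omega_n\le N\to0$, so $b=(\varepsilon_n-r_n\varepsilon_{n-1}-\xi_n)/(1-r_n)\to0$.

With $(a,\ell)$ fixed, (3) depends on $(\sigma,\tau)$ only through $(m-1)(\log z+1/z)$ and $\log x+|\hat q|^2/(dx)$, where $x=\tau^2+v$. These are minimised at $z=1$ and $x=|\hat q|^2/d$. The two minima are simultaneously attainable, because $S/P\to0$ and $\hat q\to q^\ast\ne0$. Near-optimality therefore forces $z\asymp1$ and $x\asymp1$. Thus $v\asymp S/(mP)\to0$, and (4) completes the proof. ∎

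## B Proofs for Linear Convergence

Assume linear convergence and $k/n\to\beta$. Then $G/n\to g$, and $\beta<g<1$ when $\beta<1$. Moreover $\varepsilon_{w+1}=\rho\varepsilon_w+o(|\varepsilon_w|)$ and $|\varepsilon_w|=\mathrm e^{-\kappa w+o(w)}$. We use two elementary facts.

**Concentration.** Let $x_n/n\to x>0$ and $|y_w|=\mathrm e^{-\kappa'w+o(w)}$, with $\kappa'>0$. The strictly concave function $x\log s-\kappa's$ is maximised over $(0,1]$ at $s^\ast=\min\{1,x/\kappa'\}$, with value $-\kappa'H(x/\kappa')$. Hence $(w/n)^{x_n}|y_w|$ has rate $\kappa'H(x/\kappa')$ when $w/n\to s^\ast$. For each $\delta>0$, the sum of the terms with $w\le n$ and $|w/n-s^\ast|>\delta$ is exponentially smaller.

**Tangency.** Let $\beta<1$. Suppose that $(w/G)^{2a}|\varepsilon_w|^2\le\mathrm e^{-2\kappa gn+o(n)}$ at $w=\lfloor sn\rfloor$, for each $s$ in a dense subset of $(\beta,1)$. Then $a/n\to\kappa g$. Indeed, $\kappa(s-g)/\log(s/g)$ bounds $\limsup a/n$ from above when $s>g$, and bounds $\liminf a/n$ from below when $s<g$. Let $s\to g$.

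### B.1 The Fitted Parameters

**Lemma 10.** *The fitted parameters satisfy $\eta\to0$, $a/n\to\kappa g$ and $N\le\mathrm e^{-2\kappa gn+o(n)}$. If $\beta<1$, then $N$ has rate $2\kappa g$.*

*Proof.* Let

$$F(a)=\sum_{w=k}^{n-1}(w/G)^{2a}|\varepsilon_w|^2 .$$

Since $F(a)\to\infty$ as $a\to\infty$, it has a minimiser $a^\circ\ge0$. Put $F^\circ=F(a^\circ)$. By concentration,

$$F^\circ\le F(\kappa gn)=\mathrm e^{-2\kappa gn+o(n)}. \tag{12}$$

*Step 1: $a^\circ/n\to\kappa g$.* For $\beta<1$ this follows from (12) and tangency. Let $\beta=1$. If $a^\circ/n\ge\kappa+\delta$ along a subsequence, then the terms of $F(a^\circ)$ increase strictly with $w$. There are at least two terms and $\sum_{w=k}^{n-1}\log(w/G)=0$, so Chebyshev's sum inequality gives $F'(a^\circ)>0$. If $a^\circ/n\le\kappa-\delta$, the terms decrease and $F'(a^\circ)<0$. Both contradict minimality.

*Step 2: $N=o(F^\circ)$.* With $Y_w=w^{a^\circ}\varepsilon_w$, put

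$$\Gamma=G^{-2a^\circ}\sum_{w=k}^{n-1}|Y_{w+1}-Y_w|^2 .$$

For $|w/n-g|\le\delta$ we have $(1+1/w)^{a^\circ}=\rho^{-1}+O(\delta)+o(1)$, so $|Y_{w+1}-Y_w|\le(C\delta+o(1))|Y_w|$. The other indices are absent if $\beta=1$, and contribute $o(F^\circ)$ by concentration if $\beta<1$. As $\delta$ is arbitrary, $\Gamma=o(F^\circ)$.

Choose $\ell^\circ$ so that $\eta^\circ=\Gamma/F^\circ+1/n$, which tends to zero. In the first inequality of (7), write $Y_w-\psi_wY_{w-1}=(Y_w-Y_{w-1})+(1-\psi_w)Y_{w-1}$ for $w>k$, and use $(1-\psi_w)^2\le1-\psi_w^2$. This gives

$$N^\circ\le2\Gamma+3\eta^\circ F^\circ\le5\eta^\circ F^\circ .$$

In particular $S^\circ n^{-2a^\circ}\le5F^\circ=O(1)$. Lemma 8 yields $N\le C(\eta^\circ)^{1/2}F^\circ=o(F^\circ)$.

*Step 3: $\eta\to0$.* All spacings are at least $\Delta_n$, so the row sums of $R$ are at most $(1+\psi_n)/(1-\psi_n)\le4/\eta$. Therefore

$$S\ge\frac\eta4\sum_ww^{2a}|\varepsilon_w-b|^2\ge\frac\eta{16}\sum_{w=k}^{n-1}w^{2a}|\varepsilon_w-\varepsilon_{w+1}|^2\ge c\,\eta\,G^{2a}F(a). \tag{13}$$

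For the last inequality, choose $w_0$ such that $|\varepsilon_w-\varepsilon_{w+1}|\ge c|\varepsilon_w|>0$ for $w\ge w_0$. Any terms of $F$ with $w<w_0$ are at most a constant times the term with $w=w_0$. Thus $N\ge c\eta^2F^\circ$, and Step 2 gives $\eta\to0$. By (6), for every $\delta>0$, $\psi_w\to1$ uniformly over $w>k$ with $w\ge\delta n$.

*Step 4: $a/n\to\kappa g$.* By (9), the right side of (8) equals $(1-\rho)(\rho-r_w)\varepsilon_{w-1}+o(|\varepsilon_w|)$ as $w\to\infty$, uniformly in $\theta$. So if $k<w<n$, $w\ge\delta n$ and $|r_w-\rho|\ge\delta$, then (6) gives

$$\eta\,\omega_w|\xi_w|^2+\eta\,\omega_{w+1}|\xi_{w+1}|^2\ge c_\delta\,w^{2a}|\varepsilon_w|^2. \tag{14}$$

Take a subsequence along which $a/n\to\bar a\in[0,\infty]$.

Let $\beta<1$ and $s\in(\beta,1)$. By Step 3, $r_{\lfloor sn\rfloor}\to\mathrm e^{-\bar a/s}$, and this equals $\rho$ for at most one $s$. For every other $s$, (14) gives

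$$(w/G)^{2a}|\varepsilon_w|^2\le CN\qquad\text{at }w=\lfloor sn\rfloor .$$

Step 2, (12) and tangency imply $\bar a=\kappa g$. Letting $s\to g$ in the same inequality now gives $N\ge\mathrm e^{-2\kappa gn-o(n)}$.

Let $\beta=1$. Then $r_w\to\mathrm e^{-\bar a}$ uniformly over $w>k$. If $\bar a\ne\kappa$, sum (14) over $k<w<n$. The term of $F$ with $w=k$ is at most a constant times the next, so $N\ge cF(a)\ge cF^\circ$. This contradicts Step 2. ∎

### B.2 Proofs of Theorems 2 and 4

The claims about $\alpha_n=a/p$ follow from Lemma 10. By Lemmas 9 and 10,

$$s_n^2\asymp v\le\mathrm e^{-2\kappa H(g)n+o(n)},\quad\text{with equality if }\beta<1. \tag{15}$$

This proves the claims about $s_n$, since $H(1/\mathrm e)=2/\mathrm e$.

**The rate of $b$.** Let $\beta<1$. Fix $t$, put $s^\ast=\min\{1,2\kappa g/\kappa_t\}$, and suppose that $s^\ast>\beta$. This holds if $\beta=0$ or $d=1$, which covers both theorems. By (2), $b(t)=\sum_wB_w$, where

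$$B_w=\frac{\omega_w}P(1-r_w)\big(\varepsilon_w(t)-r_w\varepsilon_{w-1}(t)\big).$$

From (6) and $\eta P\asymp n^{2a}$ we obtain

$$|B_w|\le C(w/n)^{2a}\big(|\varepsilon_w(t)|+r_w|\varepsilon_{w-1}(t)|\big). \tag{16}$$

Since $\eta\to0$, for $|w/n-s^\ast|\le\delta$ we have $r_w=\mathrm e^{-\kappa g/s^\ast}+O(\delta)+o(1)$. Now $\kappa g/s^\ast$ is either $\kappa_t/2$ or $\kappa g$, and both are less than $\kappa_t$. So for small $\delta$ we have $r_w\ge\mathrm e^{-\kappa_t}+c$ throughout this range.

It follows that all these $B_w$ have the sign opposite to $\varepsilon_n(t)$, and that $|B_w|\asymp(w/n)^{2a}|\varepsilon_w(t)|$ by (6). They cannot cancel, and the remaining terms are exponentially smaller by (16) and concentration. Hence

$$b(t)\text{ has rate }\kappa_tH(2\kappa g/\kappa_t),\qquad b(t)/\varepsilon_n(t)<0. \tag{17}$$

**Theorem 2.** For $g=1/\mathrm e$, the rate in (17) is $(2\kappa/\mathrm e)(2+\log(\kappa_t/2\kappa))$. This is less than $\kappa_t$, because $H<1$ on $(0,1)$. By Lemma 9 and (15), $\mu_n(t)-q^\ast(t)-b(t)$ has rate $4\kappa/\mathrm e$. If $\kappa_t\ne2\kappa$, the two rates differ and the sum has the smaller one. If $\kappa_t=2\kappa$, the triangle inequality gives the stated bound. ∎

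**Theorem 4.** As $2H(g)\ge4/\mathrm e>1$, (15) gives $v=o(|\varepsilon_n|)$. So $\mu_n-q^\ast=b+O(v)$ has the rate (17) when $\beta<1$, and it remains to find the limit of $b/\varepsilon_n$. For $\beta<\beta^\ast$ the limit is $-\infty$, by (17).

Write $w=n-j$. By (6), $\omega_{n-j}/\omega_n\le\mathrm e^{-2aj/n}$. For fixed $j$, along indices $n$ with $n-j>k$,

$$\omega_{n-j}/\omega_n\to r^{2j},\qquad r_{n-j}\to r,\qquad\varepsilon_{n-j}/\varepsilon_n\to\rho^{-j}.$$

For $\beta<1$, dominated convergence therefore gives $P/\omega_n\to(1-r)^2/(1-r^2)$, and

$$B_{n-j}/\varepsilon_n\to(1+r)(1-r/\rho)(r^2/\rho)^j. \tag{18}$$

If $\beta=\beta^\ast$, then $r^2=\rho$ and the limit (18) is a negative constant independent of $j$. The terms with $w\ge(1-\delta)n$ share one sign, and the rest sum to $o(|\varepsilon_n|)$. Fatou's lemma gives $b/\varepsilon_n\to-\infty$.

If $\beta>\beta^\ast$, choose $\kappa'\in(\kappa,2\kappa g)$. Then $|\varepsilon_{n-j}/\varepsilon_n|\le C\mathrm e^{\kappa'j}$, so (16) gives $|B_{n-j}/\varepsilon_n|\le C\mathrm e^{-cj}$. For $\beta<1$ we may therefore sum (18) over $j\ge0$, obtaining $(1+r)(\rho-r)/(\rho-r^2)$.

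For $\beta=1$ we have $r=\rho$, so the terms with $w>k$ contribute $o(1)$ to $b/\varepsilon_n$, by the same domination. The term $w=k$ contributes $O(\eta)=o(1)$, because $\omega_k/\omega_n=\eta(k/n)^{2a}$. ∎

### B.3 Proof of Proposition 3

Equations (3)–(5) hold for any correlation matrix $R$. By hypothesis $\mathrm e^{-o(n)}I\preceq R\preceq nI$. So $\log\det R=o(n^2)$ and $P=n^{2a}\mathrm e^{o(n)}$. Arguing as in (7) and (13),

$$\frac cnF(a)\le SG^{-2a}\le\mathrm e^{o(n)}\sum_w(w/G)^{2a}|\varepsilon_w|^2 .$$

The first part of the proof of Lemma 8 gives $\Lambda\ge(n-1)\log(SG^{-2a})-o(n^2)$ for every $\theta$. At $a=\kappa n/\mathrm e$ and $z=\tau=1$, concentration gives $\Lambda\le-2\kappa n^2/\mathrm e+o(n^2)$.

The fitted parameters therefore satisfy $SG^{-2a}\le\mathrm e^{-2\kappa n/\mathrm e+o(n)}$, and tangency gives $a/n\to\kappa/\mathrm e$. The lower bound on $S$ then shows that $Sn^{-2a}$ has rate $4\kappa/\mathrm e$. By (5), $b\to0$ and $S/P\to0$. The second paragraph of the proof of Lemma 9 now gives $s_n^2\asymp S/(nP)$, which has rate $4\kappa/\mathrm e$. ∎

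## C Proof of Theorem 6

Changing the sign of the data if necessary, fix $w_0\ge2$ with $\varepsilon_w>0$ for $w\ge w_0$. The hypothesis gives $-\log\varepsilon_w=\gamma^{w+o(w)}$ and $\varepsilon_{w+1}/\varepsilon_w\to0$. Here $m=n$ and $G/n\to1/\mathrm e$.

*Step 1: the residual is small.* Fix $0<s<s'<1/\mathrm e$, and take $a^\circ=\gamma^{sn}$ and $\eta^\circ=1/2$. By (7), $N^\circ\le4\sum_w(w/G)^{2a^\circ}\varepsilon_w^2$. Terms with $w\le s'n$ are at most $C\mathrm e^{-ca^\circ}$. The others are at most $\exp(Ca^\circ-\gamma^{s'n-o(n)})$. So $N^\circ\le\mathrm e^{-ca^\circ}$, and Lemma 8 applies. As $s$ was arbitrary, for every $s<1/\mathrm e$ the fitted parameters eventually satisfy

$$N\le\exp(-\gamma^{sn}),\qquad\xi_w^2\le n^{p+1}N(G/w)^{2a}\quad(w\ge2), \tag{19}$$

the second inequality following from (2) and (6).

*Step 2: $a=\gamma^{n/\mathrm e+o(n)}$.* Suppose that $a\le\gamma^{sn}$ along a subsequence, for some $s<1/\mathrm e$. Using (19) with a larger $s$ shows that $\xi_w\to0$ for each fixed $w\ge2$. Pass to a further subsequence on which $r_w\to\bar r_w$ and $\pi_w\to\bar\pi_w\le2^{p+1}$ for each such $w$. Then (8) gives

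$$\varepsilon_w-\bar r_w\varepsilon_{w-1}=\bar\pi_w(\varepsilon_{w+1}-\bar r_{w+1}\varepsilon_w).$$

So $\bar r_w=O(\varepsilon_w/\varepsilon_{w-1})\to0$ as $w\to\infty$. But $\bar r_w$ is non-negative and non-decreasing, so it is identically zero. Then $\bar\pi_w=1$ and $\varepsilon_w=\varepsilon_{w+1}$ for all $w\ge2$, a contradiction.

Suppose instead that $a\ge\gamma^{sn}$ along a subsequence, with $1/\mathrm e<s<1$. Take $w=\lfloor s'n\rfloor$ with $1/\mathrm e<s'<s$. Then $r_w$, $r_{w+1}$ and $\pi_w-1$ are $O(\mathrm e^{-a/n})$, and so are $\xi_w$ and $\xi_{w+1}$ by (19). Thus (8) gives $\varepsilon_w-\varepsilon_{w+1}=O(\mathrm e^{-a/n})$. This contradicts $\varepsilon_w-\varepsilon_{w+1}=\exp(-\gamma^{s'n+o(n)})$.

This proves the claim about $\alpha_n$, and Lemma 9 now applies. Put $Y_w=w^a\varepsilon_w$ and $M=\sum_wY_w^2$, so that $M\ge c$. Since $0.4>1/\mathrm e$, we have $|Y_w|\le\mathrm e^{-n}$ for $w\ge0.4n$.

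*Step 3: $1/\ell\le n^{p+2}$.* Suppose that this fails along a subsequence. Then every $\psi_w\le\mathrm e^{-pn}$, so $\|R-I\|\to0$ and $\log\det R\to0$. The least squares formula gives

$$S\ge(1-o(1))\min_x\sum_ww^{2a}(\varepsilon_w-x)^2\ge(1-o(1))\Big[M-\Big(\sum_w(w/n)^aY_w\Big)^2\Big]=(1-o(1))M,$$

where the last step splits the sum at $0.4n$. Also $U\ge-C$, because $\hat q\to q^\ast$.

Compare this with the parameters that have the same $a$, have $z=\tau=1$, and have a length-scale for which $\psi_n=\zeta$, where $\zeta\in(0,1/2)$ is fixed. Mark them by a prime, so that $\psi_w'=\zeta^{\Delta_w/\Delta_n}$.

For $1<w\le0.4n+1$ we have $\Delta_w/\Delta_n\ge2.4$. The first inequality of (7) and the bound on $Y_w$ for $w\ge0.4n$ therefore give

$$S'\le(1+4\zeta^{2.4}+o(1))M .$$

There is $\delta>0$, depending only on $p$, such that $\Delta_w/\Delta_n\le1.1$ for at least $\delta n$ indices. Hence $\log\det R'\le-\delta n\zeta^{2.2}$. Finally $Mn^{-2a}\le\sum_w\varepsilon_w^2=O(1)$, so $U'\le C+\log n$ by (11). Substituting in (3),

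$$\Lambda'-\Lambda\le n\big(4\zeta^{2.4}-\delta\zeta^{2.2}+o(1)\big).$$

For small $\zeta$ this tends to $-\infty$, contradicting near-optimality.

*Step 4: there is no cancellation.* Write $Pb=\sum_wx_w\varepsilon_w$, where $x=K^{-1}\mathbf 1$. Then $x_n=\omega_n(1-r_n)$ and

$$x_w=\omega_w(1-r_w)-\omega_{w+1}r_{w+1}(1-r_{w+1})\qquad(w<n).$$

All $r_w$ tend to zero uniformly. By Step 3 and $\Delta_{w+1}\le1$,

$$\omega_{w+1}r_{w+1}/\omega_w\ge\psi_{w+1}(1+1/w)^a\ge\exp(a/n-n^{p+2}).$$

So, with $L=\mathrm e^{a/(2n)}$, we have $L\omega_w\le-x_w\le\omega_{w+1}$ for every $w<n$. In particular, the terms $x_w\varepsilon_w$ with $w_0\le w<n$ are all negative.

The terms with $w<w_0$ are $O(\omega_{w_0})$. By (6), the term with $w=n$ is at most $n^{p+1+2a}\varepsilon_n\omega_{w_0}=o(\omega_{w_0})$. Both are negligible against the term with $w=w_0$. Using (6) and $\eta P\asymp n^{2a}$, we obtain

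$$|b|\ge cL\,n^{-p-1}n^{-2a}\Sigma,\qquad\text{where }\ \Sigma=\sum_{w=w_0}^{n-1}w^{2a}\varepsilon_w\ge c .$$

Lemma 9 and (7) give $v\le Cn^{-2a}M\le Cn^{-2a}\Sigma=o(|b|)$. Hence $\mu_n-q^\ast\sim b$, and $|\mu_n-q^\ast|\ge n^{-2a}$.

For an upper bound, note that (16) holds here too. Split its sum at $w=n/2$ to obtain

$$|b|\le Cn\big(4^{-a}+\exp(-\gamma^{n/2-o(n)})\big)=o(\mathrm e^{-a}).$$

Therefore $a\le-\log|\mu_n-q^\ast|\le2a\log n$, and Step 2 completes the proof. ∎

## D Proof of Proposition 7

The $w$th QR iterate is $O_w^\top AO_w$, where $O_w$ is the orthogonal factor of $A^w$. So $\sum_{i\le t}q_w(i)=\operatorname{tr}(A\Pi)$, where $\Pi$ is the orthogonal projection onto the span of the first $t$ columns of $A^w$.

Let $D=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, and let $V$ be the $d\times t$ matrix whose $i$th row holds the first $t$ entries of the $i$th unit eigenvector. The trace is the derivative of $\log\det(V^\top D^{2w}\mathrm e^{xD}V)$ at $x=0$. By the Cauchy–Binet formula,

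$$\sum_{i\le t}q_w(i)=\frac{\sum_IV_I^2\lambda_I^{2w}\sum_{i\in I}\lambda_i}{\sum_IV_I^2\lambda_I^{2w}} .$$

Here $I$ ranges over the $t$-element subsets of $\{1,\dots,d\}$, $V_I$ is the corresponding minor, and $\lambda_I=\prod_{i\in I}\lambda_i$.

The three-term recurrence for eigenvectors gives $V_{ij}=V_{i1}f_{j-1}(\lambda_i)$, with $V_{i1}\ne0$ and $f_{j-1}$ a polynomial of exact degree $j-1$. Each $V_I$ is thus a non-zero multiple of a Vandermonde determinant, and is non-zero.

For $1\le t<d$, the largest $\lambda_I$ occurs only at $I=\{1,\dots,t\}$, and the second largest only at $I=\{1,\dots,t-1,t+1\}$. Hence $\sum_{i\le t}\varepsilon_w(i)=-(C_t+o(1))\chi_t^w$ with $C_t>0$. The sum is zero for $t=0$ and $t=d$, where we may set $C_t=1$. Taking differences,

$$\varepsilon_w(t)=(C_{t-1}+o(1))\chi_{t-1}^w-(C_t+o(1))\chi_t^w .$$

Since $\chi_{t-1}\ne\chi_t$, the ratio $\varepsilon_{w+1}(t)/\varepsilon_w(t)$ converges to $\max\{\chi_{t-1},\chi_t\}$. ∎
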